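# Complete determinization of timed automata with given resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some timed automata have no deterministic equivalent. Whether a given one has is undecidable, even when the number of clocks and the maximal constant of the deterministic automaton are prescribed. Known constructions therefore apply to subclasses, or return approximations that may be inexact on determinizable inputs.

We show that undecidability prevents checking the result, but not computing it. From any timed automaton, a number $k$ of clocks and a constant $K$, we build a deterministic automaton with these resources that is equivalent to the input *whenever such an automaton exists*. This takes doubly exponential time for finite words and triply exponential time for infinite words. In both cases the number of exponentials is optimal.

Our starting point is *invalidity*, a notion introduced to discard wrong reset hypotheses in active learning. On finite words it is the only obstruction to determinization, and it always has a small witness: an automaton is determinizable with given resources exactly when every set of $2k+2$ timed words is classified correctly by some deterministic automaton with these resources.

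## 1 Introduction

Timed automata (TAs) [AD94] extend finite automata with clocks. Complementing a specification, monitoring it, generating tests from it or synthesizing a controller for it usually requires a deterministic TA (DTA). DTAs are strictly less expressive than TAs. Tripakis [Tri06] showed that no algorithm both decides whether a TA is determinizable and constructs the DTA when it is. Finkel [Fin06] showed that the decision problem alone is undecidable, and $\Pi^1_1$-hard for infinite words. These results persist when the *resources* of the DTA, its clocks and maximal constant, are given. They also hold for complementation.

Two lines of work avoid this obstacle. The first identifies determinizable subclasses, such as event-recording automata [AFH99] and the automata satisfying the boundedness condition of [BBBB09]. The second fixes the resources and computes a deterministic over-approximation. The difficulty is then to choose when to reset the new clocks. Krichen and Tripakis [KT09] fix a reset policy in advance. Bertrand, Stainer, Jéron and Krichen [BSJK15] search for one in a game whose winning strategies give exact determinizations. Their game is decidable and determinizability is not, so the game is lost on some determinizable inputs. Exactness is then not guaranteed.

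The same choice of resets arises in active learning. Henry, Jéron and Markey [HJM20] introduced *invalidity* to recognize reset hypotheses that contradict finitely many observations, and suggested that determinization games could help in choosing among the remaining ones. We use this connection in the opposite direction, and obtain the following results for arbitrary TAs, with any number of clocks and with silent transitions.

- **Finite words** (Theorem 1). In doubly exponential time one can compute a deterministic over-approximation with given resources that is the least one whenever a least one exists. In particular, it is exact on every input that is determinizable with these resources. This is the case exactly when no finite set of observations is invalid.
- **Small obstructions** (Theorem 2). With $k$ clocks, sets of $2k+2$ observations suffice, and this number is optimal. Without silent transitions, the constant need not be given.
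- **Infinite words** (Theorems 3 and 4). Timed Büchi automata have a complete determinization procedure running in triply exponential time. The third exponential is unavoidable, already for one clock.

We also obtain complete complementation procedures in doubly exponential time.

The closest works are those of Clemente, Lasota and Piórkowski. In [CLP22] they decide $k$-clock determinizability for one-clock TAs without silent transitions, over finite words. They characterize it through invariance properties of residuals, derive a bound on the size of the DTA, and test each candidate for equivalence. They observe that the analogous characterization for register automata extends to several registers. The equivalence test, however, is undecidable from two clocks on, and residuals say nothing about prefix-independent languages of infinite words. Our algorithms use neither. Section 5 does follow their view of residuals up to timed automorphisms.

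In [CLP20] the same authors decide whether two given TAs are separated by a $k$-clock DTA; related games with fixed resources appear in [DM02, BCD05]. Such games need an automaton for each of the two languages. Our first step is to notice that, for a determinizable input, an automaton for the complement can be computed. On finite words we then remove its nondeterminism with the one-token game of [BK18], which was applied to timed automata in [BHL+24].

The algorithms are summarized in Appendix A, and the proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Timed automata

Let $\Sigma$ be a finite alphabet. A *timed word* is a sequence $(d_1,a_1)\dots(d_n,a_n)$ of nonnegative real delays and letters. Its *dates* are $t_0=0$ and $t_i=d_1+\dots+d_i$. Words are finite except in Section 6, where they are infinite and their dates tend to infinity.

A *guard* is a conjunction of constraints $x\sim c$, where $x$ is a clock, $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. For a clock valuation $v$, we write $v+d$ for the valuation after a delay $d$, and $v[r]$ for the valuation after resetting the clocks in $r$.

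**Definition 1.** A *timed automaton* is a tuple $\mathcal N=(Q,q_0,X,E,F)$ of locations, an initial location, clocks, transitions and accepting locations. A transition $(q,a,g,r,q')$ has a label $a\in\Sigma\cup\{\varepsilon\}$, a guard $g$ and a reset $r\subseteq X$. It is *silent* if $a=\varepsilon$. A TA is *deterministic* if it has no silent transition and exactly one transition is enabled for each location, letter and valuation.

Runs start in $q_0$ with all clocks at zero. A run reads a word if its non-silent transitions carry the letters of that word at their dates. It accepts a finite word if it is in $F$ right after the last letter. We write $L(\mathcal N)$ for the language of $\mathcal N$, $K_{\mathcal N}$ for its largest constant, and $|\mathcal N|$ for its size, with the alphabet included and constants in binary.

Two nonnegative reals are *$K$-equivalent*, written $\approx_K$, if they belong to the same interval among $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$. A *box* is a product of such intervals, one for each clock. *Regions* refine boxes by also recording the order of the fractional parts of the clocks that do not exceed $K$. We use two standard consequences of the region construction [AD94].

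**Fact 1.**

(a) Region equivalence is preserved by resets. If $v$ and $v'$ are region-equivalent, then for every $d$ there is $d'$ such that $v+d$ and $v'+d'$ are region-equivalent.

(b) Consider a TA with $n$ locations, $c$ clocks and constants at most $K$. The untimed projection of its language is recognized by a nondeterministic finite automaton (a Büchi automaton, for infinite words) with $n\,(c+K+2)^{O(c+1)}$ states. This automaton is computable in time polynomial in that bound and in the size of the TA.

### 2.2 Timed languages with given resources

**Definition 2.** *Resources* $\mu$ consist of a set $Y$ of $k$ clocks, a constant $K$, and a nonempty set $R_a\subseteq 2^Y$ of allowed resets for each letter $a$. A *$\mu$-TA* is a TA without silent transitions, with clocks $Y$ and constants at most $K$, whose $a$-transitions have resets in $R_a$. A language is *$\mu$-deterministic* if it is recognized by a $\mu$-DTA.

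We write $\mu=(k,K)$ when all resets are allowed. Taking $Y=\{x_a\mid a\in\Sigma\}$ and $R_a=\{\emptyset,\{x_a\}\}$ gives the reset-free event-recording automata of [HJM20]. Complexities are measured in $s=|\mathcal N|+k+\log(K+2)$.

Let $\Gamma$ be the finite set of triples $(a,g,r)$, where $a\in\Sigma$, $g$ is a box over $Y$ and $r\in R_a$. A *closed word* is a word $\alpha$ over $\Gamma$. A timed word *follows* $\alpha$ if it has the same letters and, when the clocks of $Y$ are reset as in $\alpha$, the valuation at each letter (before the reset) lies in the corresponding box. We write $[\alpha]$ for the set of timed words following $\alpha$.

A timed word follows exactly one closed word for each allowed sequence of resets. Since the guards of a $\mu$-TA are unions of boxes, we also have the following.

**Lemma 1.** *Suppose that $w\in[\alpha]$ and that a $\mu$-TA has a run on $w$ with the resets of $\alpha$. Then the same transitions form a run on every word of $[\alpha]$.*

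## 3 Invalidity and the refuter

We first isolate the part of a DTA that chooses resets, without any limit on its memory.

**Definition 3.** A *reset strategy* $\sigma$ maps each finite closed word $\alpha$, letter $a$ and box $g$ to a reset $\sigma(\alpha,a,g)\in R_a$. For a timed word $w$, we write $\sigma(w)$ for the closed word that $w$ follows when its resets are chosen by $\sigma$.

An induction on prefixes shows that $w'\in[\sigma(w)]$ if and only if $\sigma(w')=\sigma(w)$. Every $\mu$-DTA $\mathcal D$ induces a strategy $\sigma_{\mathcal D}$, because its transitions are determined by the letters and boxes it encounters.

**Definition 4.** Fix a language $L$, and let $O$ be a set of timed words, called *observations*. A strategy $\sigma$ is *valid on $O$* if $\sigma(w)\neq\sigma(w')$ for all $w\in O\cap L$ and $w'\in O\setminus L$. It is *valid for $L$* if it is valid on the set of all timed words. The set $O$ is *valid* if some strategy is valid on it, and *invalid* otherwise.

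For finite $O$, this is the invalidity of the root of the observation graph of [HJM20]. There, a closed word becomes invalid when both a positive and a negative observation follow it, or when, for some letter and box, every reset leads to an invalid closed word.

**Example 1.** Let $\mathcal N_\sim$ accept the words of the form $a^+b$ in which the time from some $a$ to the $b$ is $\sim 1$. It guesses that $a$ and resets its only clock there. Take $\mu=(1,1)$.

For $\mathcal N_>$, resetting only at the first $a$ is valid. For $\mathcal N_<$, resetting at every $a$ is valid. For $\mathcal N_=$, consider the four words with $a$ at dates $0.3$ and $0.6$, and $b$ at date $1.3$, $1.35$, $1.6$ or $1.65$. Separating the first two requires the clock to keep date $0.3$, and separating the last two requires it to keep date $0.6$. These four observations form an invalid set.

**Proposition 1.** *A finite set $O$ is valid if and only if some $\mu$-DTA agrees with $L$ on $O$. If all finite sets are valid, then some strategy is valid for $L$.*

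Now let $L=L(\mathcal N)$. We cannot test a strategy for validity directly, as we have no automaton for the complement of $L$. We work instead with
$$\mathrm{Meet}(L)=\{\alpha\mid[\alpha]\cap L\neq\emptyset\}.$$
A strategy $\sigma$ is valid for $L$ exactly when $\sigma(w)\notin \mathrm{Meet}(L)$ for all $w\notin L$. The next statement is the usual product construction with fixed resources [DM02, BCD05].

**Proposition 2.** *The set $\mathrm{Meet}(L)$ is recognized by a computable nondeterministic finite automaton (a Büchi automaton, for infinite words) with*
$$|Q|\cdot(|X|+k+K_{\mathcal N}+K+2)^{O(|X|+k+1)}=2^{\mathrm{poly}(s)}$$
*states.*

For finite words, let $(P,p_0,\delta,G)$ be the complete deterministic automaton for $\mathrm{Meet}(L)$ given by the subset construction.

**Definition 5.** The *refuter* $\mathcal N^\bot$ is the $\mu$-TA with locations $P$, initial location $p_0$, accepting locations $P\setminus G$, and a transition $(p,a,g,r,\delta(p,(a,g,r)))$ for each $p\in P$ and $(a,g,r)\in\Gamma$.

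Thus $\mathcal N^\bot$ accepts $w$ when $w$ follows some closed word that no word of $L$ follows. Its only nondeterminism is the choice of resets.

**Proposition 3.**

*(a) $L(\mathcal N^\bot)$ is the largest language of a $\mu$-TA that is disjoint from $L$.*

*(b) Its complement is the intersection of all $\mu$-deterministic languages containing $L$.*

*(c) If some strategy is valid for $L$, then $L(\mathcal N^\bot)$ is the complement of $L$.*

Item (a) is already a complete complementation procedure: if any $\mu$-TA recognizes the complement of $L$, then $\mathcal N^\bot$ does. For every such $\mathcal N$, an inclusion $L(\mathcal A)\subseteq L(\mathcal N)$ is decided by testing $L(\mathcal A)\cap L(\mathcal N^\bot)$ for emptiness.

## 4 Building a candidate deterministic automaton

No algorithm can tell whether a reset strategy loses information about $L$. We can, however, tell whether a reset loses information *that another reset would have kept*. We do so by letting the refuter play against itself.

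**Definition 6.** The *token game* is played on pairs $(c,c')$ of configurations of $\mathcal N^\bot$. Eve loses as soon as $c'$ is accepting and $c$ is not. Otherwise Adam chooses a delay and a letter, Eve moves $c$ by choosing a reset, and then Adam moves $c'$ by choosing a reset. We write $c\succeq c'$ if Eve can avoid losing forever.

Consider a location $p$, a letter $a$ and a valuation $v$ in a box $g$. For $r\in R_a$, let $c_r=(\delta(p,(a,g,r)),v[r])$. The reset $r$ is *dominant* for $(p,a,v)$ if $c_r\succeq c_{r'}$ for all $r'\in R_a$, including $r'=r$.

**Lemma 2.** *Dominance depends only on $p$, $a$ and the region of $v$, and is computable in time $\mathrm{poly}(|P|)\cdot2^{\mathrm{poly}(s)}$. Moreover, a region has at most one time-successor region inside a given box.*

**Definition 7.** The $\mu$-DTA $\mathrm{Det}_\mu(\mathcal N)$ has locations $(p,\rho)$, where $p\in P$ and $\rho$ is a region over $Y$. It starts in $(p_0,\{\mathbf 0\})$, and $(p,\rho)$ is accepting when $p\in G$. Its transition from $(p,\rho)$ with letter $a$ and box $g$ is defined as follows.

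1. Let $\rho'$ be the time successor of $\rho$ in $g$. If there is none, the transition is never used and is arbitrary.
2. Choose a reset $r$ that is dominant for $(p,a,\rho')$ if there is one, and any $r\in R_a$ otherwise.
3. Reset $r$ and go to $(\delta(p,(a,g,r)),\rho'[r])$.

**Example 2.** For $\mathcal N_>$, suppose that the first $a$ occurs at date $0.5$, that Eve does not reset, and that Adam does. Adam then plays $b$ at date $1.2$. His closed word shows that less than one time unit separates the letters, so his configuration is accepting. Eve's closed word is also followed by the word of $L$ with dates $0.1$ and $1.2$, so she loses. Hence the empty reset is not dominant here.

Let $c_0$ be the initial configuration of $\mathcal N^\bot$.

**Proposition 4.**

*(a) If $c_0\succeq c_0$, then $\mathrm{Det}_\mu(\mathcal N)$ recognizes the complement of $L(\mathcal N^\bot)$.*

*(b) If some strategy $\sigma$ satisfies $\sigma(w)\notin\mathrm{Meet}(L)$ for all $w\in L(\mathcal N^\bot)$, then $c_0\succeq c_0$.*

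**Theorem 1.** *For every TA $\mathcal N$ and resources $\mu$, the $\mu$-DTA $\mathrm{Det}_\mu(\mathcal N)$ is computable in time $2^{2^{\mathrm{poly}(s)}}$, and its language contains $L(\mathcal N)$. The following are equivalent:*

1. *$L(\mathcal N)$ is $\mu$-deterministic;*
2. *no finite set of observations is invalid;*
3. *$L(\mathrm{Det}_\mu(\mathcal N))=L(\mathcal N)$.*

*Moreover, one can decide in the same time whether there is a least $\mu$-deterministic language containing $L(\mathcal N)$. If there is one, it is $L(\mathrm{Det}_\mu(\mathcal N))$.*

For fixed numbers of clocks and unary constants, the cost is singly exponential, as it is for finite automata. In general, both exponentials are needed.

**Proposition 5.** *There are TAs of size $O(n)$ whose languages are $(1,1)$-deterministic, and for which every equivalent DTA with $k$ clocks has at least $2^{2^n}/(2^n+1)^k$ locations.*

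Two other limitations of Theorem 1 are unavoidable. First, the algorithm cannot report whether its output is exact, by [Fin06]. Second, no always-terminating algorithm is complete without a bound on the clocks. Indeed, for one-clock TAs without silent transitions, equivalence with a DTA is decidable [OW04]. Such an algorithm would therefore decide their determinizability, contradicting [CLP22, Theorem 1.3].

## 5 Bounding the number of observations

In this section all resets are allowed. We show that invalidity then has only two causes: the constant is too small, or some word leaves more than $k$ dates to remember.

Two words with the same letters, and with dates $(t_i)$ and $(t'_i)$, are *$K$-similar* if $t_j-t_i\approx_K t'_j-t'_i$ for all $0\le i<j$. A language is *$K$-local* if it never separates $K$-similar words.

The *phase* of a date is its class in the circle $\mathbb R/\mathbb Z$. A *continuation* of a word $u$ is a sequence $z$ of letters with nondecreasing dates $z_1,z_2,\dots$, none earlier than the last date of $u$. We write $uz$ for the resulting word.

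**Definition 8.** Let $z$ be a continuation of $u$, and let $\varphi$ be a phase. A *$\varphi$-shift* of $z$ is a continuation $z'$ of $u$ obtained by adding the same real $\eta$ to all dates of $z$ of phase $\varphi$. Here $|\eta|$ must be smaller than $1/2$, and smaller than the distance from $\varphi$ to every other phase of $uz$. The phase $\varphi$ is *memorable* after $u$ if, for some such $z$ and $z'$, exactly one of $uz$ and $uz'$ is in $L$.

These pairs of words play the role of the adjacent pairs of [GJP06, HJM20]. The term "memorable" comes from register automata [BLP10].

**Proposition 6.** *If $k+1$ phases are memorable after some word, then there is a set of at most $2k+2$ words on which no DTA with $k$ clocks agrees with $L$, whatever its constants.*

**Proposition 7.** *If $L$ is $K$-local and at most $k$ phases are memorable after each word, then some strategy with resources $(k,K)$ is valid for $L$.*

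Neither proposition assumes that $L$ is recognized by an automaton. Finiteness comes from Theorem 1.

**Theorem 2.** *Let $\mathcal N$ be a TA and $L=L(\mathcal N)$.*

*(a) $L$ is $(k,K)$-deterministic if and only if every set of at most $2k+2$ observations is valid.*

*(b) If $\mathcal N$ has no silent transitions, the following are equivalent, with no bound on the constants in the first two items:*

- *$L$ is recognized by a DTA with $k$ clocks;*
- *on every set of at most $2k+2$ words, some DTA with $k$ clocks agrees with $L$;*
- *$L$ is recognized by $\mathrm{Det}_{(k,K_{\mathcal N})}(\mathcal N)$.*

*(c) For every $k$, both statements fail if $2k+2$ is replaced by $2k+1$.*

## 6 Dealing with infinite words

Now let $\mathcal N$ be a timed Büchi automaton: a run on an infinite word is accepting if it visits $F$ infinitely often. Closed words, strategies, validity for $L$ and $\mathrm{Meet}(L)$ are defined as before, and Lemma 1 still holds. The refuter $\mathcal N^\bot$ is a Büchi automaton for $\Gamma^\omega\setminus\mathrm{Meet}(L)$, read as a $\mu$-TA.

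Comparing residuals no longer helps, since in a prefix-independent language they are all equal. We use a separation game between $\mathcal N$ and its refuter instead, in the style of [BCD05, CLP20].

**Definition 9.** In the *conflict game*, Adam repeatedly chooses a letter $a$ and a box $g$, and Eve answers with a reset in $R_a$. Eve wins if the resulting infinite closed word is not in $\mathrm{Meet}(L(\mathcal N))\cap\mathrm{Meet}(L(\mathcal N^\bot))$.

**Theorem 3.** *Let $\mathcal N$ be a timed Büchi automaton and let $\mu$ be resources.*

*(a) In time $2^{2^{\mathrm{poly}(s)}}$ one can compute a Büchi $\mu$-TA that recognizes the complement of $L(\mathcal N)$ whenever some Büchi $\mu$-TA does.*

*(b) In time $2^{2^{2^{\mathrm{poly}(s)}}}$ one can compute a parity $\mu$-DTA whose language contains $L(\mathcal N)$, and equals it whenever some strategy is valid for $L(\mathcal N)$. In particular, equality holds whenever $\mathcal N$ is equivalent to a $\mu$-DTA with Büchi, parity or Muller acceptance.*

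Once the resets are chosen, a doubly exponential automaton decides acceptance. The third exponential is spent only on choosing them. On finite words this choice needs no memory beyond a location of the refuter and a region. On infinite words it can need exponentially more, a phenomenon comparable to the succinctness of history-deterministic co-Büchi automata [KS15].

**Theorem 4.** *There are timed Büchi automata $\mathcal N_n$ of size $\mathrm{poly}(n)$, over a fixed alphabet, without silent transitions and with constants at most $2$, such that:*

- *$L(\mathcal N_n)$ is recognized by a Büchi DTA with one clock and constants at most $2$;*
- *every one-clock DTA for $L(\mathcal N_n)$ has at least $2^{2^{2^n}-O(2^n)}$ locations. This holds for arbitrary constants, and for any acceptance condition on the sequence of transitions.*

In these languages, a word consists of rounds. Each round offers two dates, and a single clock can keep only one of them. The round then contains a doubly exponential table, followed by a query into that table. The answer to the query determines which date matters in the next round.

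The date that matters points, one time unit later, at the entry that will be queried. An automaton that has kept it can therefore read off the answer cheaply. An automaton that has not kept it must store the whole table, or it can be made to miss the right date forever.

## 7 Conclusion

Once the resources are given, every determinizable timed automaton can be determinized, and every complementable one can be complemented, at an elementary cost. The classical undecidability results concern only the certification of the output. On finite words, invalidity accounts for every failure of determinization, and with unrestricted resets $2k+2$ observations always witness it.

Several questions remain. For infinite words, we do not know whether the constant $K$ can be omitted from the input, as it can in Theorem 2(b). The lower bound of Theorem 4 concerns a prescribed number of clocks, and we do not know whether additional clocks can always save an exponential. Finally, an implementation would need a zone-based version of the token game.

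## A Algorithms

**Algorithm 1: determinization over finite words.**

1. Build the automaton for $\mathrm{Meet}(L(\mathcal N))$ and determinize it.
2. Read the result as the refuter $\mathcal N^\bot$.
3. Solve the token game on regions over two copies of $Y$.
4. Return the automaton of Definition 7, and report whether $c_0\succeq c_0$.

**Algorithm 2: determinization over infinite words.**

1. Build the Büchi automaton for $\mathrm{Meet}(L(\mathcal N))$, and complement it to obtain $\mathcal N^\bot$.
2. Solve the conflict game. If Adam wins, return a DTA accepting every word.
3. Otherwise, return the product of a finite-memory winning strategy of Eve with a deterministic parity automaton for $\mathrm{Meet}(L(\mathcal N))$.

## B Proofs

### B.1 Proofs of Section 3

**Proof of Proposition 1.** If a $\mu$-DTA $\mathcal D$ agrees with $L$ on $O$, then $\sigma_{\mathcal D}$ is valid on $O$ by Lemma 1.

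Conversely, let $\sigma$ be valid on a finite nonempty set $O$. Take as locations the prefixes of the closed words $\sigma(w)$ for $w\in O$, together with a sink. From $\alpha$, on letter $a$ and box $g$, reset $r=\sigma(\alpha,a,g)$. Move to $\alpha(a,g,r)$ if this is a location, and to the sink otherwise. Make $\sigma(w)$ accepting for each $w\in O\cap L$. This $\mu$-DTA agrees with $L$ on $O$.

The strategies form a product of finite sets, hence a compact space. For finite $O$, validity on $O$ depends on finitely many values of $\sigma$, so it defines a closed subset. If all finite sets are valid, these subsets have the finite intersection property. Any strategy in their intersection is valid for $L$. ∎

**Proof of Proposition 2.** Rename clocks so that $X\cap Y=\emptyset$. Keep the silent transitions of $\mathcal N$. Replace every other transition $(q,a,h,r_X,q')$ by the transitions
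$$(q,\ (a,g,r),\ h\wedge g,\ r_X\cup r,\ q')\qquad\text{for }(a,g,r)\in\Gamma.$$
This gives a TA over $\Gamma$ with clocks $X\cup Y$. It accepts $\alpha$ with a given sequence of delays exactly when the corresponding timed word over $\Sigma$ follows $\alpha$ and belongs to $L$. Its untimed projection is therefore $\mathrm{Meet}(L)$, and Fact 1(b) applies. ∎

**Proof of Proposition 3.** By construction, $L(\mathcal N^\bot)$ is the union of the sets $[\alpha]$ that are disjoint from $L$.

(a) Let $\mathcal B$ be a $\mu$-TA whose language is disjoint from $L$, and let $w\in L(\mathcal B)$. Let $\alpha$ be the closed word that $w$ follows with the resets of an accepting run. Lemma 1 gives $[\alpha]\subseteq L(\mathcal B)$. So $[\alpha]$ is disjoint from $L$, and $w\in L(\mathcal N^\bot)$.

(b) If a $\mu$-deterministic language contains $L$, its complement is $\mu$-deterministic and disjoint from $L$. By (a), this complement is contained in $L(\mathcal N^\bot)$.

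Conversely, suppose that $w\in[\alpha]$ and $[\alpha]\cap L=\emptyset$. The set $[\alpha]$ is recognized by a $\mu$-DTA consisting of one path and a sink. Its complement is a $\mu$-deterministic language that contains $L$ and excludes $w$.

(c) If $\sigma$ is valid for $L$ and $w\notin L$, then $[\sigma(w)]$ contains $w$ and is disjoint from $L$. ∎

### B.2 Proofs of Section 4

**Proof of Lemma 2.** A position of the token game consists of two locations and a valuation of $2k$ clocks. By Fact 1(a), region equivalence on these clocks is a bisimulation of the game. Thus $\succeq$ is computed by solving a finite safety game of size $\mathrm{poly}(|P|)\cdot 2^{\mathrm{poly}(s)}$. The region of the joint valuation $(v[r],v[r'])$ is determined by $r$, $r'$ and the region of $v$. This proves the first claim.

Suppose that $v+d$ and $v+d'$ lie in the same box, with $d<d'$. No clock whose value is at most $K$ in this box takes an integer value between the two instants. The order of their fractional parts is therefore unchanged, and the two valuations are region-equivalent. Together with Fact 1(a), this proves the second claim. ∎

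**Proof of Proposition 4.** (a) Let $C(c)$ be the language accepted by $\mathcal N^\bot$ from the configuration $c$. If $c\succeq c'$, then $C(c)\supseteq C(c')$, because Adam may play any accepting run from $c'$.

By Lemma 2, the region stored by $\mathrm{Det}_\mu(\mathcal N)$ is always that of its valuation after the last transition. Forgetting this region turns its run into a run of $\mathcal N^\bot$. We show by induction on $w$ that the configuration $c$ reached on $w$ satisfies
$$c\succeq c\qquad\text{and}\qquad C(c)=\{w'\mid ww'\in L(\mathcal N^\bot)\}.$$

This holds for the empty word by assumption. Suppose it holds for $w$, and let Adam play $(d,a)$ from $(c,c)$. Eve has an answer that wins against all his subsequent choices, and such an answer is a dominant reset. So $\mathrm{Det}_\mu(\mathcal N)$ also chooses a dominant reset. It reaches a configuration $c_1$ with $c_1\succeq c_2$ for every $(d,a)$-successor $c_2$ of $c$. In particular $c_1\succeq c_1$, and
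$$C(c_1)=\bigcup_{c_2}C(c_2)=\{w'\mid (d,a)w'\in C(c)\}.$$
This completes the induction.

Finally, $\mathrm{Det}_\mu(\mathcal N)$ accepts $w$ exactly when the empty word is not in $C(c)$, that is, when $w\notin L(\mathcal N^\bot)$.

(b) Eve plays $\sigma$ and ignores Adam's resets. If Adam's configuration is accepting after $w$, then $w\in L(\mathcal N^\bot)$. Hence $\sigma(w)\notin\mathrm{Meet}(L)$, and Eve's configuration is accepting too. ∎

**Proof of Theorem 1.** The time bound follows from Proposition 2 and Lemma 2. If $w\in L$, every closed word followed by $w$ is in $\mathrm{Meet}(L)$, so $\mathrm{Det}_\mu(\mathcal N)$ accepts $w$.

The implication (3)⇒(1) is immediate, and (1)⇒(2) follows from Proposition 1. Assume (2). By Proposition 1, some strategy $\sigma$ is valid for $L$. By Proposition 3(c), $L(\mathcal N^\bot)$ is the complement of $L$. Thus $\sigma$ satisfies the hypothesis of Proposition 4(b), and Proposition 4(a) gives (3).

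For the last assertion, we show that a least $\mu$-deterministic language containing $L$ exists exactly when $c_0\succeq c_0$. If $c_0\succeq c_0$, then $L(\mathrm{Det}_\mu(\mathcal N))$ is such a language, by Propositions 4(a) and 3(b).

Conversely, suppose that $L(\mathcal D)$ is such a language, for a $\mu$-DTA $\mathcal D$. By Proposition 3(b), it is the complement of $L(\mathcal N^\bot)$. For $w\in L(\mathcal N^\bot)$, Lemma 1 shows that $[\sigma_{\mathcal D}(w)]$ is disjoint from $L(\mathcal D)$, and hence from $L$. Proposition 4(b) gives $c_0\succeq c_0$. ∎

**Proof of Proposition 5.** Consider the words over $\{a,b\}$ in which every delay is $1$ and there is an $a$ exactly $2^n$ positions before the last letter. A TA of size $O(n)$ checks the delays with one clock, guesses the $a$, and measures $2^n$ time units with a second clock. A one-clock DTA checks the delays and stores the last $2^n+1$ letters in its location.

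The $2^{2^n}$ words of length $2^n$ with unit delays must lead any equivalent DTA to distinct configurations. Indeed, if two of them differ at position $i$, appending $i$ letters with unit delays separates them. After these words, all clock values lie in $\{0,\dots,2^n\}$. The bound follows. ∎

### B.3 Proofs of Section 5

A clock *holds* the date of its last reset; initially every clock holds date $0$. We use the following consequence of Definition 8.

> (∗) Consider a difference between two dates of $uz$. Unless one date is in $u$, the other is in $z$, and both have phase $\varphi$, a $\varphi$-shift either leaves the difference unchanged or keeps it strictly between the same two consecutive integers.

**Proof of Proposition 6.** Let $z$ and $z'$ witness that $\varphi$ is memorable after $u$. Suppose that, after reading $u$, a DTA holds no date of phase $\varphi$. By (∗) and induction along the continuations, its runs on $uz$ and $uz'$ take the same transitions. So it misclassifies one of these two words.

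Take one pair of witnesses for each of the $k+1$ phases. A DTA with $k$ clocks holds dates of at most $k$ phases after $u$, so it fails on one of the pairs. ∎

From now on, $L$ is $K$-local. If $u$ has a date of phase $\varphi$, let $\tau_u(\varphi)$ be the latest such date. We write $u\langle a,t\rangle$ for $u$ extended by the letter $a$ at date $t$.

**Lemma 3.** *Let $z,z'$ witness that $\varphi$ is memorable after $u$. Then $\tau_u(\varphi)$ exists, and $z_j-\tau_u(\varphi)\le K$ for some date $z_j$ of phase $\varphi$. Moreover, the sets*
$$T(u)=\{\tau_u(\varphi)\mid\varphi\text{ is memorable after }u\}$$
*satisfy $T(u\langle a,t\rangle)\subseteq T(u)\cup\{t\}$.*

*Proof.* If the first claim fails, all the differences excepted in (∗) are integers at least $K+1$. They remain above $K$ after the shift. Then $uz$ and $uz'$ are $K$-similar, contradicting $K$-locality.

Let $\varphi$ be memorable after $u\langle a,t\rangle$. If $\varphi$ is the phase of $t$, its latest date is $t$. Otherwise, prefixing both witnesses with $\langle a,t\rangle$ shows that $\varphi$ is memorable after $u$, and its latest date is unchanged. ∎

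A *timed automorphism* is an increasing bijection $\pi$ of $\mathbb R$ with $\pi(t+1)=\pi(t)+1$. It preserves the comparison of any difference of dates with any integer. It acts on continuations through their dates.

**Lemma 4.** *Let $\pi$ be a timed automorphism, and let $z$ and $\pi(z)$ be continuations of $u$. Suppose that $z_j-\tau\approx_K\pi(z_j)-\tau$ for all $j$ and all $\tau\in T(u)$. Then $uz\in L$ if and only if $u\,\pi(z)\in L$.*

*Proof.* For $\lambda\in[0,1]$, the map $\pi_\lambda=(1-\lambda)\,\mathrm{id}+\lambda\pi$ is a timed automorphism, and $z^\lambda=\pi_\lambda(z)$ is a continuation of $u$. Group the positions of $z^\lambda$ according to their phases. The groups do not depend on $\lambda$. All dates in one group move by the same amount as $\lambda$ varies, because $\pi-\mathrm{id}$ has period $1$. Since $K$-equivalence classes are intervals, the class of $z^\lambda_j-\tau$ does not depend on $\lambda$ for $\tau\in T(u)$.

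It suffices to show that the membership of $uz^\lambda$ in $L$ is locally constant in $\lambda$. Fix $\lambda$. Let $\Delta$ be the least distance between distinct phases of $uz^\lambda$, or $1/2$ if there is only one phase. Take $\lambda'$ so close to $\lambda$ that every date moves by less than $\Delta/3$.

Pass from $z^\lambda$ to $z^{\lambda'}$ by moving one group at a time. Each intermediate sequence is a continuation of $u$: the order of its dates is preserved, and its first date is $z^\lambda_1$ or $z^{\lambda'}_1$. Just before a group of phase $\varphi$ moves, all other groups, and all phases of $u$ other than $\varphi$, are at distance more than $2\Delta/3$ from $\varphi$. So the move is a $\varphi$-shift.

Suppose that this move changes membership in $L$. Then $\varphi$ is memorable after $u$. By Lemma 3, $z^\lambda_j-\tau_u(\varphi)$ is an integer at most $K$ for some $j$ in the group. Its $K$-equivalence class is a singleton, so $z_j^{\lambda'}=z_j^\lambda$. The group has not moved, a contradiction. ∎

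**Proof of Proposition 7.** We define $\sigma$ inductively, together with a representative $u_\alpha\in[\alpha]$ for some closed words $\alpha$. We maintain the following invariant: after reading $u_\alpha$ with the resets of $\alpha$, every date of $T(u_\alpha)$ is held by a clock.

The empty closed word is represented by the empty timed word. The invariant holds because its set $T$ is contained in $\{0\}$, and is empty if $k=0$.

Suppose that $u_\alpha$ is defined, and let $a$ be a letter and $g$ a box. If waiting after $u_\alpha$ can bring the valuation into $g$, choose a date $t$ at which this happens, and put $u'=u_\alpha\langle a,t\rangle$. By Lemma 3, every date of $T(u')\setminus\{t\}$ is held by a clock.

- If $t\notin T(u')$, put $r=\emptyset$.
- If $t\in T(u')$, the other dates of $T(u')$ need at most $k-1$ clocks. Let $r$ consist of one remaining clock.

Set $\sigma(\alpha,a,g)=r$ and $u_{\alpha(a,g,r)}=u'$. The invariant is preserved. All values of $\sigma$ not defined in this way are arbitrary.

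Let $w$ be a word of length $n$, let $\alpha=\sigma(w)$, and let $\alpha_i$ be the prefix of $\alpha$ of length $i$. We show by induction on $i$ that $u_{\alpha_i}$ is defined, and is a prefix of a word $w_i\in[\alpha]$ with $w_i\in L\iff w\in L$. For $i=n$, this says that the membership of $w$ depends only on $\sigma(w)$, which is the validity of $\sigma$.

Take $w_0=w$. For $i<n$, write $w_i=uz$ with $u=u_{\alpha_i}$, and let $(a,g,r)$ be the next letter of $\alpha$. The valuation at date $z_1$ is in $g$. So $u_{\alpha_{i+1}}=u\langle a,t\rangle$ is defined, and the valuation at date $t$ is in $g$ too.

Let $B$ be the set of dates $\tau$ held after $u$ that satisfy $z_1-\tau\le K$. There is a timed automorphism $\pi$ that fixes $B$ pointwise and maps $z_1$ to $t$. If $B$ is empty or $z_1=t$, take a translation. Otherwise, since both valuations are in $g$, the dates $z_1$ and $t$ lie in the same component of $\mathbb R\setminus(B+\mathbb Z)$. In that case take $\pi$ piecewise linear on this component and its integer translates, and equal to the identity elsewhere.

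Put $w_{i+1}=u\,\pi(z)$. This word has $u_{\alpha_{i+1}}$ as a prefix. For every date $\tau$ held after $u$ and every $j$, we have
$$z_j-\tau\approx_K\pi(z_j)-\tau.$$
For $\tau\in B$ this holds because $\pi$ fixes $\tau$, and for $\tau\notin B$ both sides exceed $K$. The map $\pi$ also preserves the classes of differences within $z$. Hence $w_{i+1}\in[\alpha]$. By the invariant and Lemma 4, $w_{i+1}\in L\iff w_i\in L$. ∎

**Proof of Theorem 2.** (a) The condition is necessary by Proposition 1. Suppose that it holds. Two $K$-similar words have the same image under every strategy, so the validity of all two-element sets implies that $L$ is $K$-local. By Propositions 1 and 6, at most $k$ phases are memorable after each word. Proposition 7 gives a strategy valid for $L$, and Theorem 1 concludes.

(b) The third item implies the first, and the first implies the second. Assume the second. Without silent transitions, every clock value tested by $\mathcal N$ is a difference of two dates of the input, so $L$ is $K_{\mathcal N}$-local. Propositions 6 and 7 give a strategy with resources $(k,K_{\mathcal N})$ that is valid for $L$. Theorem 1 gives the third item.

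(c) Consider the words $a^{k+1}b_i$, for $1\le i\le k+1$, in which $b_i$ occurs exactly one time unit after the $i$-th $a$. A one-clock TA with constant $1$ recognizes this language. After letters $a$ at the dates $i/(k+2)$, all $k+1$ of their phases are memorable. So no DTA with $k$ clocks recognizes the language.

Now take at most $2k+1$ words. For some $i$, at most one of them has the letters $a^{k+1}b_i$. A DTA with $k$ clocks and constant $1$ can keep the dates of the other $k$ occurrences of $a$, and give a fixed answer on $a^{k+1}b_i$. It then classifies all these words correctly. ∎

### B.4 Proofs of Section 6

We use three classical results.

- A Büchi automaton with $m$ states can be complemented with $2^{O(m\log m)}$ states [Saf88].
- It can be turned into a deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [Pit07]. Both constructions take time polynomial in these bounds and in the size of the alphabet.
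- A parity game with $V$ vertices and $p$ priorities is positionally determined, and winning strategies are computable in time $V^{O(p)}$ [Zie98].

**Proof of Theorem 3.** Let $L=L(\mathcal N)$.

(a) By Proposition 2 and complementation, $\mathcal N^\bot$ is computable in doubly exponential time. Its language is again the union of the sets $[\alpha]$ that are disjoint from $L$. The proofs of Proposition 3(a) and (c) apply unchanged.

(b) The bound of Proposition 2 is linear in the number of locations. Applied to $\mathcal N^\bot$, which has $k$ clocks and constants at most $K$, it gives a doubly exponential Büchi automaton for $\mathrm{Meet}(L(\mathcal N^\bot))$. So Adam's winning condition in the conflict game is recognized by a Büchi automaton with $m=2^{2^{\mathrm{poly}(s)}}$ states.

Determinizing this automaton and solving the resulting parity game takes time $2^{\mathrm{poly}(m,s)}$. If Eve wins, this yields a winning reset strategy $\sigma'$ with finite memory. The product in Algorithm 2 is then a parity $\mu$-DTA that accepts $w$ exactly when $\sigma'(w)\in\mathrm{Meet}(L)$. Whoever wins, the output accepts every word of $L$.

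Suppose that $\sigma$ is valid for $L$. Then $L(\mathcal N^\bot)$ is the complement of $L$. If $\alpha$ is a play consistent with $\sigma$, every $w\in[\alpha]$ satisfies $\sigma(w)=\alpha$. So $[\alpha]$ cannot meet both $L$ and its complement, and Eve wins the game.

Now let $w\notin L$. Then $w\in L(\mathcal N^\bot)$, so $\sigma'(w)\in\mathrm{Meet}(L(\mathcal N^\bot))$. Since $\sigma'$ is winning, $\sigma'(w)\notin\mathrm{Meet}(L)$, and the output rejects $w$.

Finally, any $\mu$-DTA equivalent to $\mathcal N$ induces a strategy valid for $L$, by Lemma 1. ∎

**Proof of Theorem 4.** We define the languages, construct the two automata, and then prove the lower bound. The encoding uses nested counters as in [Sto74].

*The languages.* Let $m=2^n$ and $M=2^m$. The alphabet is $\{\#,s_1,s_2,e_1,e_2,?,0,1,b_0,b_1\}$. Write $\mathrm{bin}(i)$ for the $n$-digit binary code of $i<m$, least significant digit first. For $A<M$ with bits $A_0,\dots,A_{m-1}$, again least significant first, define the *block*
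$$\langle A\rangle=\mathrm{bin}(0)\,b_{A_0}\ \mathrm{bin}(1)\,b_{A_1}\cdots\mathrm{bin}(m-1)\,b_{A_{m-1}}.$$
For a *table* $f\colon\{0,\dots,M-1\}\to\{1,2\}$ and a *query* $q<M$, let
$$W(f,q)=\#\,s_1\,s_2\,0^n\ e_{f(0)}\langle0\rangle\ e_{f(1)}\langle1\rangle\cdots e_{f(M-1)}\langle M-1\rangle\ ?\,\langle q\rangle.$$
The letter $e_{f(A)}$ before $\langle A\rangle$ is the *marker* of entry $A$. All these words have the same length $\ell=2^{O(m)}$.

We consider infinite timed words that start with $\#$ and contain infinitely many $\#$. A *round* extends from one $\#$ to just before the next. It is *well formed* if its letters form some $W(f,q)$, and its *value* is then $f(q)$.

For $c\in\{1,2\}$, the *$c$-pointer* of a well-formed round is its first marker occurring at least one time unit after $s_c$, if there is one. A round is *$c$-correct* if all of the following hold:

- it is well formed;
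- $s_1$ occurs more than $2$ time units after $\#$;
- its last letter occurs at most $2$ time units after $s_c$;
- its $c$-pointer exists and is the marker of entry $q$.

Round $j\ge2$ is *faulty* unless round $j-1$ is well formed and round $j$ is $c$-correct, where $c$ is the value of round $j-1$. Let $L_n$ be the set of words with infinitely many faulty rounds.

*A one-clock DTA.* There are finitely many words $W(f,q)$. Locations can therefore store the value $c$ of the previous round, if it has one, and the letters of the current round as long as they form a prefix of some $W(f,q)$. The automaton resets its clock at $\#$, tests it at $s_1$, and resets it again at $s_c$. It can then locate the $c$-pointer and check the duration of the round. It visits an accepting location whenever a $\#$ closes a faulty round.

*A small nondeterministic automaton.* We first construct a TA of size $\mathrm{poly}(n)$ that reads one round, resets all its clocks at the initial $\#$, and accepts exactly when the round is not $c$-correct. It guesses one of three kinds of error.

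1. *Shape errors.* The round is not $\#s_1s_20^n$, followed by one or more blocks each preceded by a marker, followed by $?$ and a block. Alternatively, the first table block is not $\langle0\rangle$, the last is not $\langle M-1\rangle$, or an earlier one is $\langle M-1\rangle$. A finite automaton with $\mathrm{poly}(n)$ states detects these errors. For a wrong increment between consecutive $n$-digit indices, it guesses a digit violating the rule that a digit flips exactly when all lower digits are $1$.

2. *Timing errors.* One of the two timing bounds fails, or there is no $c$-pointer. One clock suffices.

3. *Data errors.* For some $i<m$, either two consecutive table blocks violate the increment rule at bit $i$, or the block after the $c$-pointer differs from the query block at bit $i$.

The third test only has to work in the absence of shape and timing errors, since otherwise the round is not $c$-correct anyway. It guesses $i$ while reading the padding $0^n$: at the $h$-th padding letter it resets a clock $y_h$ exactly when the $h$-th digit of $i$ is $1$. By the two timing bounds, at every later letter of the round, that digit is $1$ if and only if $y_h\le2$.

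The automaton can thus compare each index with $i$, digit by digit, and locate bit $i$ in any block. It needs to remember only that bit and whether all earlier bits of the block were $1$. This takes $\mathrm{poly}(n)$ locations and transitions. A round has none of the three kinds of error exactly when it is $c$-correct.

Say that a round *allows* $d\in\{1,2\}$ if, for each $c\in\{1,2\}$, either it is not $c$-correct or its $c$-pointer is a letter $e_d$. A product of two automata of polynomial size checks this. A well-formed round allows its value, and an ill-formed round allows both values. A round that is $c$-correct for some $c$ allows only its value.

Call the pair of rounds $(j-1,j)$ *bad* if, for some $d$, round $j-1$ allows $d$ and round $j$ is not $d$-correct. For $j\ge3$ we have:

- If round $j$ is faulty and round $j-1$ is well formed, then $(j-1,j)$ is bad.
- If round $j-1$ is not well formed, then $(j-2,j-1)$ is bad.
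- If neither round $j-1$ nor round $j$ is faulty, then round $j-1$ allows only its value $d$, and round $j$ is $d$-correct. So $(j-1,j)$ is not bad.

Hence a word is in $L_n$ exactly when it has infinitely many bad pairs. The automaton $\mathcal N_n$ repeatedly skips some rounds, guesses and checks a bad pair, and visits an accepting location. It has size $\mathrm{poly}(n)$ and recognizes $L_n$.

*The lower bound.* Let $\mathcal D$ be a one-clock DTA with fewer than $2^M/(\ell+1)$ locations. We construct $w\in L_n$ and $w'\notin L_n$ on which $\mathcal D$ takes the same transitions.

For $j\ge1$, let $J_j=[\frac1{2j+1},\frac1{2j}]$. These intervals are pairwise disjoint and lie in $(0,1)$. In the interior of $J_j$, choose two disjoint closed intervals $I_j^1$ and $I_j^2$ of positive length, with $I_j^1$ on the left. Round $j$ of $w$ has letters $W(f_j,q_j)$ and a *mode* $c_j\in\{1,2\}$. Its dates are as follows:

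- $\#$ occurs at $10j+\min J_j$;
- $s_c$ occurs at $10j+3+\max I_j^c$, for $c=1,2$;
- the other letters occur at fixed, strictly increasing dates in the interior of $10j+4+I_j^{c_j}$.

The dates of the first three letters do not depend on the mode. We choose the tables, queries and modes so that, for all $j$:

(i) $c_{j+1}=f_j(q_j)$;

(ii) just after the letter $s_2$ of round $j$, the clock of $\mathcal D$ does not hold the date of the letter $s_{c_j}$ of that round.

The clock holds only one date, so we can choose $c_1$ satisfying (ii). Suppose that $w$ has been constructed up to the letter $s_2$ of round $j$, and that $c_j$ has been chosen. All dates of round $j$ are then fixed.

Consider the configuration of $\mathcal D$ after it has read a table $f$, just before the letter $?$. The clock holds either a date of this round or the date it held when the round began. So fewer than $2^M$ configurations are possible, and two distinct tables $f,f'$ lead to the same one.

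Choose $q_j$ with $f(q_j)\ne f'(q_j)$. After the further letters $?\langle q_j\rangle\#s_1s_2$, the two configurations still coincide. Choose $c_{j+1}$ satisfying (ii) in this common configuration. One of $f$ and $f'$ takes the value $c_{j+1}$ at $q_j$; let it be $f_j$. This establishes (i) and continues the construction.

In round $j$ of $w$, every marker occurs less than one time unit after $s_{c_j}$. The round has no $c_j$-pointer and is not $c_j$-correct. By (i), all rounds after the first are faulty, so $w\in L_n$.

Obtain $w'$ by moving, in every round $j$, the letter $s_{c_j}$ to exactly one time unit before the marker of entry $q_j$. This letter stays in $10j+3+I_j^{c_j}$. Round $j$ becomes $c_j$-correct. By (i), no round of $w'$ is faulty, so $w'\notin L_n$.

Now compare differences of dates in $w$ and $w'$. Differences between letters of distinct rounds stay strictly between the same consecutive integers, because the intervals $J_j$ are disjoint. The same holds for differences with date $0$, and for differences among the letters $\#,s_1,s_2$ of one round. Thus the only differences whose comparison with an integer can change are those between $s_{c_j}$ and a letter of round $j$ after $s_2$.

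By (ii), the clock of $\mathcal D$ never measures such a difference along $w$. By induction, $\mathcal D$ takes the same transitions on $w$ and $w'$, so it does not recognize $L_n$. Every one-clock DTA for $L_n$ therefore has at least
$$\frac{2^M}{\ell+1}=2^{2^{2^n}-O(2^n)}$$
locations. ∎
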